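# A Short Proof of the Validity of Influence Curve Confidence Intervals for Cross-validated AUC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validated area under the ROC curve (AUC) is often reported with the confidence interval of LeDell, Petersen and van der Laan. Their theorem gives the efficient influence curve of AUC, the asymptotic linearity of the cross-validated estimator, and a consistent variance estimator. We give a short, elementary proof of all three statements. The error of the linear approximation and the error of the estimated influence curve are governed by the grand mean and the row means of a single array, and one count of second moments controls both. As in the original, the data are i.i.d. and the influence curve at the fitted score converges in $L^2$, at any rate. The splits must behave like ordinary $V$-fold splits: they are bounded in number, independent of the data and evenly weighted, with validation samples of order $n$ and growing training samples. Coverage also requires a positive limiting variance. The same proof covers pooled repeated measures with a bounded number of measures per unit.

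## 1 Introduction

The AUC of a score is the probability that it ranks a random positive observation above a random negative one. When the score is learned from data, one usually fits it on part of the sample, computes its AUC on the rest, and averages over several splits. LeDell et al. [2012, Theorem 2] attach a confidence interval to this average without refitting any model; LeDell et al. [2015] is the journal version. The 2012 argument asserts a linear expansion of AUC at the fitted score and then uses empirical process theory to replace that score by its limit. Consistency of the variance estimator is stated by analogy with the case of an ordinary loss function.

For losses averaged over single observations, the limit theory is well developed [Dudoit and van der Laan, 2005, Bayle et al., 2020, Fava, 2025]. It is also standard that conditioning on the training sample reduces the empirical process step to Chebyshev's inequality [Chernozhukov et al., 2018]. AUC, however, averages over a random set of pairs. For a fixed score it is handled by the projection method of Hoeffding [1948] and the variance estimators of Sen [1960] and DeLong et al. [1988].

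Several recent papers treat pairwise statistics with fitted scores. Escanciano and Terschuur [2022] target the AUC of the population score, and O'Connell and Speiser [2026] center at the expected performance of the algorithm. Chen and Lei [2026] treat a cross-fitted rank sum with a random target under stability conditions, proving normality and variance consistency separately. Chen and Lei [2024] give a short reduction to the central limit theorem for U-statistics, but assume that the whole pairwise kernel converges. The hypothesis of LeDell et al. does not imply this (Section 7).

The shortest complete proof that we know how to assemble from this literature conditions on the labels and the training sample, and then makes four separate approximations:

1. It discards the degenerate part of a two-sample Hoeffding decomposition.
2. It replaces the projection at the fitted score by its limit.
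3. In the variance estimator, it replaces the two empirical score distributions by the true ones.
4. In the variance estimator, it again passes from the fitted score to the limit.

The goal of this paper is to replace all four by one. We subtract the *limiting* influence curve directly from the pairwise kernel at the *fitted* score, and bound what is left by counting indices. The proof needs no projection, no uniform convergence and no conditioning on labels. The algebraic identity behind it also yields the efficient influence curve. The count itself is Hoeffding's variance calculation, and the link between row means and variances is familiar from Sen [1960] and the jackknife [Efron and Stein, 1981]. Our contribution is the choice of kernel that lets this one calculation prove the whole theorem.

Sections 2 and 3 set out the notation and the target parameter. Section 4 gives the moment bound, Section 5 proves the theorem, and Section 6 extends it to repeated measures. Section 7 shows that the conventions on the splits, which the original statement leaves implicit, cannot be dropped.

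## 2 Influence curves and notation

For a distribution $P$ and a function $f$, write $Pf=\int f\,dP$ and $\|f\|_P=(Pf^2)^{1/2}$. A *kernel* is a symmetric function $k(o,o')$ of two observations. We write
$$(Pk)(o)=\int k(o,o')\,dP(o'),\qquad P^2k=P(Pk).$$
If $Q$ is the empirical distribution of a sample, the values $(Qk)(O_i)$ are the row means of the array $k(O_i,O_j)$, and $Q^2k$ is its grand mean. All functions are assumed measurable.

Let $P_n$ be the empirical distribution of an i.i.d. sample $O_1,\dots,O_n$ from $P_0$. An estimator is *asymptotically linear with influence curve* $f$ if $P_0f=0$ and its error equals $P_nf+o_P(n^{-1/2})$.

A path $P_t$ through $P_0$ is regular with score $g$ if its densities satisfy $\sqrt{p_t}=(1+tg/2)\sqrt{p_0}+o(t)$ in $L^2$. Squaring and applying the Cauchy–Schwarz inequality gives
$$p_t=(1+tg)p_0+o(t)\quad\text{in }L^1. \tag{1}$$
In the nonparametric model, the *efficient influence curve* of a parameter is the mean zero $f\in L^2(P_0)$ such that the parameter has derivative $P_0(fg)$ along every regular path [Bickel et al., 1993]. There is at most one such $f$, since every bounded mean zero $g$ is a score.

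## 3 Cross-validated AUC and its target

Let $O=(W,Y)$ with $Y\in\{0,1\}$, and put $\pi(P)=P(Y=1)P(Y=0)$. For a real-valued score $\psi$ and a distribution with $\pi(P)>0$, define
$$AUC(P,\psi)=P\big(\psi(W_1)>\psi(W_2)\mid Y_1=1,\,Y_2=0\big),$$
where the two observations are independent draws from $P$. Ties are allowed. The influence curve proposed by LeDell et al. is
$$
\begin{aligned}
IC(P,\psi)(w,y)={}&\frac{I(y=1)}{P(Y=1)}\Big\{P\big(\psi(W)<\psi(w)\mid Y=0\big)-AUC(P,\psi)\Big\}\\
&+\frac{I(y=0)}{P(Y=0)}\Big\{P\big(\psi(W)>\psi(w)\mid Y=1\big)-AUC(P,\psi)\Big\}.
\end{aligned}
$$

A learning algorithm $\hat\Psi$ maps an empirical distribution to a score. A random split $B_n\in\{0,1\}^n$ determines a validation sample $\{i:B_n(i)=1\}$ and a training sample $\{i:B_n(i)=0\}$, with empirical distributions $P^1_{n,B_n}$ and $P^0_{n,B_n}$. With $\psi_{B_n}=\hat\Psi(P^0_{n,B_n})$, the estimator, its target and the variance estimator are
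$$\hat R_n=E_{B_n}AUC(P^1_{n,B_n},\psi_{B_n}),\qquad \tilde R_n=E_{B_n}AUC(P_0,\psi_{B_n}),$$
$$\sigma_n^2=E_{B_n}P^1_{n,B_n}\big\{IC(P^1_{n,B_n},\psi_{B_n})\big\}^2 .$$

Observation $i$ has total validation weight $a_i=E_{B_n}\{B_n(i)/\sum_jB_n(j)\}$, and these weights sum to one. We use the following conditions, in which $V$ and $\delta>0$ are fixed.

- **(S1)** $B_n$ takes at most $V$ values, each with a validation sample of size at least $\delta n$.
- **(S2)** The splits are independent of the data, and the smallest training sample size tends to infinity.
- **(S3)** The weights are asymptotically equal: $b_n=n\sum_i(a_i-1/n)^2\to0$.

Condition (S1) is stated by LeDell et al. Their argument uses (S2) and the exact form $a_i=1/n$ of (S3) without listing them. All three hold for $V$-fold cross-validation with $V\ge2$, provided the folds are chosen independently of the data and their sizes differ by at most one. If the folds are drawn at random, we condition on that draw. Folds stratified by outcome do not satisfy (S2) and are not treated here.

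If a validation sample contains only one class, we set its AUC and influence curve to zero. When $\pi(P_0)>0$, conditions (S1) and (S2) make the probability of this event tend to zero, so we disregard it.

## 4 A moment bound for grand means and row means

The following lemma supplies both error bounds needed in Section 5.

**Lemma 1.** *Let $Q$ be the empirical distribution of $m$ i.i.d. draws from $P$. Let $r$ be a kernel with $|r|\le M$ and $P^2r=0$, and put $\varepsilon=\|Pr\|_P$. Then*
$$E(Q^2r)^2\le\frac{4\varepsilon^2}{m}+\frac{7M^2}{m^2},\qquad E\|Qr\|_Q^2\le\varepsilon^2+\frac{3M^2}{m}.$$

*Proof.* Write $r_{ij}=r(O_i,O_j)$. The left sides are the averages of $E\,r_{ij}r_{kl}$ over all $m^4$ quadruples and of $E\,r_{ij}r_{il}$ over all $m^3$ triples.

Consider a product with at least three distinct indices. If its factors share no index, they are independent and at least one has mean $P^2r=0$, so the product has mean zero. Otherwise it has the form $r_{ij}r_{il}$ with $i,j,l$ distinct, and conditioning on $O_i$ shows that its mean is $\varepsilon^2$. At most $4m^3$ quadruples and $m^3$ triples are of this kind.

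The remaining products have at most two distinct indices, and each is at most $M^2$. They account for $m+7m(m-1)\le7m^2$ quadruples and $m+3m(m-1)\le 3m^2$ triples. $\square$

## 5 Confidence intervals for cross-validated AUC

We first express AUC and its influence curve through one kernel. For $o=(w,y)$ and $o'=(w',y')$, let
$$d(o,o')=I(y\ne y'),\qquad c_\psi(o,o')=I\big\{(y-y')(\psi(w)-\psi(w'))>0\big\}.$$
Thus $d$ marks the pairs with different labels, and $c_\psi$ marks those among them that are correctly ranked. By definition,
$$P^2d=2\pi(P),\qquad P^2c_\psi=2\pi(P)\,AUC(P,\psi). \tag{2}$$
Define
$$K_{P,\psi}=\frac{c_\psi-AUC(P,\psi)\,d}{\pi(P)} .$$
For $o=(w,1)$, only negative $o'$ contribute to $PK_{P,\psi}(o)$, which therefore equals
$$\frac{P(Y=0)}{\pi(P)}\big\{P(\psi(W)<\psi(w)\mid Y=0)-AUC(P,\psi)\big\}.$$
The case $o=(w,0)$ is symmetric, so
$$PK_{P,\psi}=IC(P,\psi). \tag{3}$$
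Applying (2) to any $Q$ with $\pi(Q)>0$ gives
$$AUC(Q,\psi)-AUC(P,\psi)=\frac{\pi(P)}{2\pi(Q)}\,Q^2K_{P,\psi}. \tag{4}$$
In particular, $P\,IC(P,\psi)=P^2K_{P,\psi}=0$. Finally, since $0\le c_\psi\le d\le1$,
$$|K_{P,\psi}|\le\frac1{\pi(P)},\qquad |K_{Q,\psi}-K_{P,\psi}|\le\Big|\frac1{\pi(Q)}-\frac1{\pi(P)}\Big|+\frac{|AUC(Q,\psi)-AUC(P,\psi)|}{\pi(P)}. \tag{5}$$

We can now state and prove Theorem 2 of LeDell et al. [2012]. We omit their assumption that the influence curves are uniformly bounded, because it follows from (3) and (5).

**Theorem 1.** *Let $O_1,\dots,O_n$ be i.i.d. from $P_0$, with $\pi(P_0)>0$.*

*(a) For every score $\psi$, the efficient influence curve of $AUC(\cdot,\psi)$ at $P_0$ in the nonparametric model is $IC(P_0,\psi)$. The estimator $AUC(P_n,\psi)$ is asymptotically linear with this influence curve.*

*(b) Assume (S1)–(S3), and suppose that for some fixed score $\psi_1$,*
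$$P_0\big\{IC(P_0,\hat\Psi(P_n))-IC(P_0,\psi_1)\big\}^2\xrightarrow{P}0. \tag{6}$$
*Put $f=IC(P_0,\psi_1)$ and $\sigma^2=P_0f^2$. Then*
$$\hat R_n-\tilde R_n=P_nf+o_P(n^{-1/2}),\qquad \sqrt n(\hat R_n-\tilde R_n)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma_n^2\xrightarrow{P}\sigma^2 .$$
*If $\sigma>0$, the interval $\hat R_n\pm z_{1-\alpha/2}\,\sigma_n/\sqrt n$ contains $\tilde R_n$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

*Proof.* We begin with (b).

*One split.* For each $n$, choose any value of $B_n$. Let $Q$ be its validation distribution and $\psi$ its fitted score, and set
$$r(o,o')=K_{P_0,\psi}(o,o')-f(o)-f(o').$$
Then $|r|\le3/\pi(P_0)$, $P_0^2r=0$ and $P_0r=IC(P_0,\psi)-f$. The random variable $\|P_0r\|_{P_0}^2$ is bounded, and it tends to zero in probability by (6) and (S2). Its mean therefore tends to zero.

Given the training sample, $r$ is fixed and the validation sample consists of at least $\delta n$ i.i.d. draws from $P_0$. Apply Lemma 1 conditionally, take expectations, and use Markov's inequality to obtain
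$$Q^2r=o_P(n^{-1/2}),\qquad \|Qr\|_Q=o_P(1).$$
Since $f$ is fixed and bounded, Chebyshev's inequality gives $Qf=O_P(n^{-1/2})$, $\|f\|_Q\xrightarrow{P}\sigma$ and $\pi(Q)\xrightarrow{P}\pi(P_0)$.

The grand mean gives the linear expansion. By (4),
$$AUC(Q,\psi)-AUC(P_0,\psi)=\frac{\pi(P_0)}{\pi(Q)}\Big(Qf+\tfrac12Q^2r\Big)=Qf+o_P(n^{-1/2}). \tag{7}$$

The row means give the variance. By (3),
$$IC(Q,\psi)-f=Qr+Qf+Q(K_{Q,\psi}-K_{P_0,\psi}).$$
Each term on the right is $o_P(1)$ in the norm $\|\cdot\|_Q$, the last by (5) and (7). The triangle inequality then yields
$$\|IC(Q,\psi)\|_Q^2\xrightarrow{P}\sigma^2. \tag{8}$$

*Averaging.* There are at most $V$ splits, so we may average (7) and (8) over $B_n$. This gives $\sigma_n^2\xrightarrow{P}\sigma^2$ and
$$\hat R_n-\tilde R_n=\sum_{i=1}^na_if(O_i)+o_P(n^{-1/2}). \tag{9}$$
The sum differs from $P_nf$ by a variable with mean zero and variance $\sigma^2b_n/n=o(1/n)$. This proves the expansion in (b). The central limit theorem and Slutsky's lemma give the normal limit and the coverage.

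*A fixed score.* For (a), take $Q=P_n$ and $f=IC(P_0,\psi)$ in the derivation of (7). Here $P_0r=0$, so no convergence assumption is needed, and (7) is the claimed asymptotic linearity. Along a regular path, (1) and the boundedness of the kernel give
$$
\begin{aligned}
P_t^2K_{P_0,\psi}&=\iint K_{P_0,\psi}(o,o')\{1+tg(o)\}\{1+tg(o')\}\,dP_0(o)\,dP_0(o')+o(t)\\
&=2t\,P_0(fg)+o(t).
\end{aligned}
$$
Since $\pi(P_t)\to\pi(P_0)$, identity (4) shows that $AUC(P_t,\psi)$ has derivative $P_0(fg)$ at $t=0$. Hence $f$ is the efficient influence curve. $\square$

### 5.1 Variants used in practice

LeDell et al. also allow the class probabilities in the denominators of the influence curve to be estimated from the whole sample. This multiplies $IC(Q,\psi)(w,y)$ by $Q(Y=y)/P_n(Y=y)$. Both ratios tend to one in probability, so (8) and the theorem are unaffected.

To give tied pairs half credit, add $\tfrac12I\{y\ne y',\ \psi(w)=\psi(w')\}$ to $c_\psi$ and count ties in the same way in $AUC$ and $IC$. Relations (2)–(5) still hold, and the proof is unchanged.

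## 6 Extension to pooled repeated measures

Now let each independent unit be $O=(O(t):t\in\tau)$, where $O(t)=(W(t),Y(t))$ and $\tau$ is a possibly random subset of $\{1,\dots,T\}$, with $T$ fixed. Dependence within a unit is unrestricted, and the splits keep units intact. For a fixed score, clustered ROC data of this kind were studied by Obuchowski [1997].

A distribution $P$ of units with $P|\tau|>0$ has a pooled distribution $\bar P$, defined by
$$\bar Ph=\frac{1}{P|\tau|}\,P\Big\{\sum_{t\in\tau}h(O(t))\Big\}.$$
The parameter and its proposed influence curve are
$$\overline{AUC}(P,\psi)=AUC(\bar P,\psi),\qquad \overline{IC}(P,\psi)(O)=\frac1{P|\tau|}\sum_{t\in\tau}IC(\bar P,\psi)(O(t)).$$
The next result is Theorem 3 of LeDell et al. [2012].

**Theorem 2.** *Suppose that the units are i.i.d., $P_0|\tau|>0$ and $0<\bar P_0(Y=1)<1$. Then Theorem 1 holds with $\overline{AUC}$ and $\overline{IC}$ in place of $AUC$ and $IC$ throughout, including in (6) and in the definitions of $\hat R_n$, $\tilde R_n$ and $\sigma_n^2$.*

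*Proof.* Replace $c_\psi$ and $d$ by their sums over all pairs $(O(t),O'(s))$ with $t\in\tau$ and $s\in\tau'$. Replace $\pi(P)$ by $(PN_1)(PN_0)$, where $N_y$ counts the measures in a unit that have label $y$. By the definition of $\bar P$, (2) still holds, and hence so does (4).

The new kernel is
$$\frac1{(P|\tau|)^2}\sum_{t\in\tau}\sum_{s\in\tau'}K_{\bar P,\psi}(O(t),O'(s)).$$
Integrating out $O'$ gives $\overline{IC}(P,\psi)(O)$, which is (3). The bounds (5) hold with an extra factor $T^2$. The new $\pi$ is again a product of two means of bounded functions, so $\pi(Q)$ and $\pi(P_t)$ converge as before. The proof of Theorem 1 now applies with $|r|\le 3T^2/\pi(P_0)$. $\square$

It is also enough to assume convergence of the single-measure influence curves $IC(\bar P_0,\cdot)$ in $L^2(\bar P_0)$. Indeed, by the Cauchy–Schwarz inequality,
$$\|\overline{IC}(P_0,\psi)-\overline{IC}(P_0,\psi_1)\|_{P_0}^2\le\frac{T}{P_0|\tau|}\,\|IC(\bar P_0,\psi)-IC(\bar P_0,\psi_1)\|_{\bar P_0}^2 .$$

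## 7 Coverage and the role of the assumptions

The proofs above do not depend on this section. Its purpose is to show why the conditions we made explicit are needed. Let $W$ be uniform on $\{1,2,3,4\}$, let $Y=I(W\text{ is odd})$, and let $\psi_1(w)=w/5$. Then $AUC(P_0,\psi_1)=1/4$. The influence curve takes the values $(-\frac12,\frac12,\frac12,-\frac12)$, so $\sigma^2=1/4$.

**Unequal weights.** Expansion (9) and the consistency of $\sigma_n^2$ do not use (S3). Since $a_i\le1/(\delta n)$ and $n\sum_ia_i^2=1+b_n$, Lindeberg's theorem gives
$$\sqrt{n/(1+b_n)}\,(\hat R_n-\tilde R_n)\xrightarrow{d}\mathcal N(0,\sigma^2).$$
Under the other hypotheses, and with $\sigma>0$, condition (S3) is therefore necessary for the limit in Theorem 1. For example, take $\hat\Psi\equiv\psi_1$ and a single split into halves. This satisfies every condition listed in the original theorem, but $b_n\to1$ and the nominal 95% interval has limiting coverage of about 83%.

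**Dependent splits or small training samples.** Keep $\hat\Psi\equiv\psi_1$ and form two equal folds by sorting on $W$. Then $\hat R_n\to0$ in probability while $\tilde R_n=1/4$, so independence cannot be dropped from (S2).

Next, use a single split that trains on $O_1$ alone. Let $\hat\Psi$ return a constant score at point masses and $\psi_1$ otherwise. Then (S1), (S3) and (6) hold, but $\hat R_n-\tilde R_n=0$ although $\sigma>0$. Growth of the training samples cannot be dropped either.

**Zero variance.** If the algorithm always returns a constant score, the interval is a single point and has coverage one. This is why the coverage statement assumes $\sigma>0$.

**Kernels that do not converge.** Let $\psi'$ take the values $(2,1,4,3)/5$ at $w=1,2,3,4$. Its AUC is $3/4$, yet its influence curve is again $(-\frac12,\frac12,\frac12,-\frac12)$. Let $\hat\Psi(P_n)$ be $\psi_1$ when $P_n(Y=1)\ge1/2$, and $\psi'$ otherwise. The left side of (6) is then zero, so Theorem 1 applies.

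However, at the pair $(w,w')=(3,2)$ the kernel $K_{P_0,\hat\Psi(P_n)}$ equals $3$ or $1$, each with probability tending to $1/2$. An argument that requires a fixed limiting kernel therefore misses cases that the theorem covers. Subtracting $f(o)+f(o')$ avoids this restriction.

## 8 Summary

Identities (3) and (4) express the influence curve and the estimation error of AUC as the row means and the grand mean of one bounded kernel. After the limiting influence curve is subtracted from that kernel, Lemma 1 controls both remainders. For i.i.d. units with both classes present, under (S1)–(S3) and the convergence condition (6), this proves asymptotic linearity and variance consistency. It also proves nominal asymptotic coverage when the limiting variance is positive. The argument is the same for single observations and for a bounded number of pooled repeated measures.
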